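# Sharp rates along the deconvolution path

Claude

*Autonomous unpublished manuscript*

**Abstract.** Madrid-Padilla, Polson and Scott estimate a mixing density by maximizing a binned likelihood under a bound on the roughness of the log-density. They prove $L^1$ consistency when the bound grows "slowly enough". We determine how slow this must be, and how large the error is. For supersmooth kernels, and for ordinary smooth kernels of Laplace type, we give a necessary and sufficient growth condition. We show that the path attains the minimax $L^1$ rate, with the correct dependence on the roughness bound and no extra logarithmic factor. For kernels of Laplace type we also prove a matching lower bound on the error at every admissible true density, simultaneously along the path. No compactness or boundedness constraints are imposed on the estimator.

## 1 Deconvolution by penalized likelihood

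### 1.1 Introduction

Let $y_1,\dots,y_n$ be independent draws from the mixture
$$m_0(y)=\int_{\mathbb R}\phi(y-\mu)f_0(\mu)\,d\mu=(\phi*f_0)(y),$$
where the kernel $\phi$ is known and the mixing density $f_0$ is to be estimated. Madrid-Padilla, Polson and Scott (2018), henceforth MPS, bin the sample and maximize the likelihood while controlling $J(f)=\int|(\log f)^{(k+1)}|^q$. Varying the amount of regularization gives their *deconvolution path*.

Their Theorem 1 concerns compact sieves $S_m$ on which $J\le K_m$. It states that the maximizers over $S_{m_n}$ converge to $f_0$ in $L^1$, almost surely, if $m_n$ grows slowly enough. It gives no rate, and the sequence produced by its proof depends on $f_0$.

In this paper we make that theorem sharp. For the Gaussian kernel the exact growth condition is $K_{m_n}=o\{(\log n)^{(k+1)q/2}\}$. For the Laplace kernel it is $K_{m_n}=o(n^{(k+1)q/5})$. In both cases the path attains the minimax rate. In the Laplace case we also find the exact order of the error at each fixed $f_0$, and the exact size of the penalty below which consistency fails.

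## 2 Connections with earlier work

Penalties on the log-density go back to Silverman (1982), and the argument of MPS builds on Geman and Hwang (1982). The optimal exponents for deconvolution are due to Carroll and Hall (1988), Zhang (1990) and Fan (1991). Lepski and Willer (2019) give an adaptive theory for kernel estimators. These exponents are not new here. Our subject is the behavior of the likelihood path.

Rates are available for several other regularized methods. Koo (1999) studies log-spline sieves, and Kent and Ruppert (2022) regularize a preliminary density estimate. Cai, Gu and Kenney (2021) penalize the likelihood by $\int(f'')^2$ and obtain a rate of about $n^{-1/32}$ for the marginal density. Scricciolo (2017) gives Wasserstein rates for the maximum likelihood estimator of a Laplace mixture. Kim and Sen (2026) prove optimality of a smooth maximum likelihood estimator when $f_0$ is itself a Gaussian mixture. Closest to our results, Di Marzio et al. (2026) use a constrained Gaussian-mixture sieve and reach the classical ordinary smooth exponent up to logarithmic factors. To our knowledge, no earlier work gives a rate for the MPS estimate of $f_0$, a sharp condition for its consistency, or a lower bound on its error at each $f_0$.

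Several of our tools are borrowed. Passing from the marginal to the mixing density by splitting frequencies is standard (Nguyen, 2013; Gao and van der Vaart, 2016). Lemma 7 adapts the covering argument of Zhang (2009). Lemma 8 uses the idea behind the product rule for entropy numbers (Edmunds and Triebel, 1996), and Lemma 9 uses chaining in the spirit of Wong and Shen (1995). Bounding an error from below by comparing a local and a global maximum is an idea found in Birgé and Massart (1993) and Chatterjee (2014).

The main new tool is Lemma 6. The penalty ignores polynomials in $\log f$, so a bound on $J(f)$ need not make $f$ smooth. For $k\ge2$, for instance, arbitrarily narrow normal densities have $J=0$. Lemma 6 shows that weak closeness to $f_0$ nevertheless implies $L^1$ closeness, with an error linear in $J(f)^{1/q}$.

## 3 The deconvolution path

### 3.1 Roughness

Fix an integer $k\ge1$ and a real $q\ge1$. Put $r=k+1$ and
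$$R(f)=\|(\log f)^{(r)}\|_q=J(f)^{1/q}.$$
The $L^1$ norm of a derivative is read as a total variation, so that for $q=1$ the derivative may be a measure. Let $\mathcal A$ be the set of positive continuous densities on $\mathbb R$ with $R(f)<\infty$.

### 3.2 Binned likelihood problems

The line is divided into nonrandom bins of length at most $\Delta_n$, with representative points $\xi_j$ and counts $x_j$. Let $z_i$ be the representative point of the bin containing $y_i$. Unbinned data correspond to $z_i=y_i$ and $\Delta_n=0$. With $m_f=\phi*f$, set
$$\ell(f)=\sum_jx_j\log m_f(\xi_j)=\sum_i\log m_f(z_i),\qquad D(f)=\ell(f)-\ell(f_0).$$

The path has a constrained form and a penalized form:
$$\underset{f\in\mathcal A,\ R(f)\le t}{\text{maximize}}\ \ \ell(f),\qquad\qquad \underset{f\in\mathcal A}{\text{maximize}}\ \ \ell(f)-\tau R(f)^q .$$
Let $M_t$ and $M^\tau$ be the respective sets of feasible densities whose objective is within $1$ of the supremum. These sets are nonempty, and they contain all exact maximizers. The bound $K_m$ of MPS corresponds to $t^q$.

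## 4 Sensitivity across the path: two examples

We first illustrate the results of Section 5. Take $k=1$, $q=2$, $\Delta_n\le1/n$ with midpoints as representatives, and any $f_0\in\mathcal A$ with all moments finite.

For the Gaussian kernel and any $\varepsilon>0$, every penalty with $n^\varepsilon\le\tau\le n^{1-\varepsilon}$ gives an $L^1$ error of order at most $1/\log n$, which is the minimax rate. The rate is thus insensitive to tuning over a very wide range.

For the Laplace kernel the path has three regimes.

| Penalty | $L^1$ error |
|---|---|
| $\tau\lesssim n^{-3/5}$ | bounded away from zero |
| $n^{-3/5}\le\tau\le c\,n^{1/9}$ | of exact order $n^{-3/16}\tau^{-5/16}$ |
| $c\,n^{1/9}\le\tau\le n$ | of order at most $(\tau/n)^{1/4}$ |

The minimax rate $n^{-2/9}$ is attained at $\tau\asymp n^{1/9}$.

## 5 Theoretical properties

**Assumptions and definitions.** Fix $p>0$. A hat on a function denotes its Fourier transform, and $c,C$ denote positive constants that may change from line to line.

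**Assumption 1.** The density $\phi$ is Lipschitz, $\int|x|^p\phi<\infty$, and $\widehat\phi$ vanishes on no interval. We let $s\ge1$ be any integer for which $\phi^{(s-1)}$ is Lipschitz.

**Assumption 2.** $f_0\in\mathcal A$ and $\int|x|^pf_0<\infty$.

**Assumption 3.** $\Delta_n\le n^{-b}$ for some $b>0$. If the data are binned, then $\phi(x+u)\ge c\,\phi(x)^2$ for all $x$ and all $|u|\le1$.

Set
$$\kappa=\frac p{p+1}\min\Big(b,\frac s{s+1}\Big).$$
For rates we add one of the next two assumptions. Each comes with a critical roughness $t_n^*$ and a rate $\rho_n$.

**Assumption 4** (supersmooth kernels). For some $\gamma>0$, $ce^{-C|\omega|^\gamma}\le|\widehat\phi(\omega)|\le Ce^{-c|\omega|^\gamma}$. Here
$$t_n^*=(\log n)^{r/\gamma},\qquad\rho_n(t)=\min(1,t/t_n^*).$$

**Assumption 5** (kernels of Laplace type). For some $\beta>1$, and with $a=r+\beta$:

1. $|\widehat\phi(\omega)|\asymp(1+|\omega|)^{-\beta}$ and $|\widehat\phi\,'(\omega)|\le C(1+|\omega|)^{-\beta-1}$;
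2. $\log\phi$ is Lipschitz, $\phi'$ has bounded variation, and $|\phi^{(l)}(x)|\le C_l\phi(x)$ for all $l$ and all $|x|\ge1$;
3. $p>2a$, the $\xi_j$ are the bin midpoints, and $\Delta_n=o(n^{-a/(2a+1)})$.

Here
$$t_n^*=n^{r/(2\beta+1)},\qquad\rho_n(t)=\min(1,t/t_n^*)^{(2\beta+1)/(2a+1)}.$$

Assumption 4 covers the Gaussian, logistic and Cauchy kernels. Assumption 5 covers the Laplace kernel and its convolution powers, and it allows $\Delta_n=n^{-1/2}$. All these kernels satisfy the inequality in Assumption 3.

For a fixed constant $B$ and $t\ge1$, define
$$\mathcal F_t=\Big\{f\in\mathcal A:\ R(f)\le t,\ \ \|f^{(r)}\|_1\le Bt,\ \ \|f\|_\infty\le B,\ \ \int|x|^pf\le B\Big\}.$$
If $p\ge r(r-1)$, every $f_0$ satisfying Assumption 2 lies in such a class. This follows by differentiating $e^{\log f_0}$ and using $|(\log f_0)^{(l)}(x)|\le C(1+|x|)^{r-l}$ for $l<r$.

Our first result replaces the unspecified sieve sequence by an explicit range of penalties, for a general kernel.

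**Theorem 1.** *Let Assumptions 1–3 hold and let $\bar\tau_n=o(n)$. Then, almost surely,*
$$\sup\big\{\|f-f_0\|_1:\ f\in M^\tau,\ \ n^{1-\kappa}\log n\le\tau\le\bar\tau_n\big\}\to0,$$
*and for all large $n$ an exact maximizer exists for every such $\tau$. If $p>r$, the condition on $\phi$ in Assumption 3 can be dropped, provided $\kappa$ is replaced by $\kappa(1-r/p)$.*

The main result gives the rate and the exact meaning of "slowly enough".

**Theorem 2.** *Let Assumptions 1–3 hold, together with Assumption 4 or 5.*

*(a) Let $f_0\in\mathcal F_{t_0}$. With probability at least $1-Cn^{-2}$, every $f\in\mathcal A$ with $D(f)\ge-1$ satisfies*
$$\|f-f_0\|_1\le C\rho_n\big(t_0\vee R(f)\big).$$
*In particular, $\|f-f_0\|_1\le C\rho_n(t)$ for all $t\ge t_0$ and all $f\in M_t$. The constant $C$ does not depend on $f_0$ or $t_0$.*

*(b) If $B$ and $t_1$ are large enough constants, then for all large $n$ and all $t\ge t_1$,*
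$$\inf_{\tilde f}\ \sup_{f_0\in\mathcal F_t}E\|\tilde f-f_0\|_1\ge c\rho_n(t),$$
*where the infimum is over all estimators based on the unbinned data.*

*(c) Let $t_n\uparrow\infty$, and consider increasing sieves $S_n$ with $f_0\in S_n\subset\{R\le t_n\}$ for large $n$. If $t_n=o(t_n^*)$, then for every $f_0$ and every such sieve, the maximizers of $\ell$ over $S_n$ converge to $f_0$ in $L^1$ almost surely. Otherwise this fails for some $f_0$ and some finite sets $S_n$, even with unbinned data.*

For kernels of Laplace type, the rate $\rho_n(t)$ is the actual size of the error at each true density.

**Theorem 3.** *Let Assumptions 1–3 and 5 hold. There is $c>0$, depending on $f_0$, such that almost surely, for all large $n$,*
$$\|f-f_0\|_1\ge c\rho_n(t)\qquad\text{for all }t\ge2\big(1\vee R(f_0)\big)\text{ and all }f\in M_t .$$

The last theorem transfers these bounds to the penalized path.

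**Theorem 4.** *Let Assumptions 1–3 hold, and fix $f_0\in\mathcal F_{t_0}$ and $\varepsilon>0$. Almost surely, for all large $n$, the following hold for every $\tau$ in the stated range and every $f\in M^\tau$.*

*(a) Under Assumption 4, if $n^{1-\kappa}\log n\le\tau\le n^{1-\varepsilon}$, then $\|f-f_0\|_1\le C(\log n)^{-r/\gamma}$.*

*(b) Under Assumption 5, put $\tau_n^*=n^{(1-rq)/(2\beta+1)}$. For a small constant $c_0>0$,*
$$\|f-f_0\|_1\asymp\min(1,\tau_n^*/\tau)^{\frac{2\beta+1}{q(2a+1)-2}}\qquad\text{if }0<\tau\le c_0n^{1/(2a+1)},$$
$$\|f-f_0\|_1\le C(\tau/n)^{r/(2a)}\qquad\text{if }c_0n^{1/(2a+1)}\le\tau\le n .$$
*Hence a sequence $\tau_n=o(n)$ gives a consistent estimator if and only if $\tau_n/\tau_n^*\to\infty$.*

## 6 Discussion

We have dispensed with the tightness, supremum and Lipschitz constraints that MPS place on the sieve. In exchange we assume a moment of some positive order and polynomially shrinking bins, and our sieves eventually contain $f_0$.

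Three questions are not settled here. For supersmooth kernels, our lower bounds hold in the minimax sense and over sieves, and we have no analogue of Theorem 3. We do not analyze data-driven rules for $\tau$, although the bounds are simultaneous in $\tau$ and so apply to any rule that stays in the stated ranges. Finally, like the theorem of MPS, our results concern the continuous variational problem and not its approximation on a grid.

## A Technical supplement

### A.1 Preliminaries

Fix an even Schwartz density $\chi$ with $\widehat\chi$ supported in $[-1,1]$, and let $\chi_h=h^{-1}\chi(\cdot/h)$. Write $H(\epsilon)$ for the logarithm of the $\epsilon$-covering number of a class in the supremum norm. Besides standard concentration inequalities, we use four known facts.

- **(F1)** The functions on $[-L,L]$, $L\ge1$, whose derivatives of orders $0,\dots,s$ are bounded by a constant satisfy $H(\epsilon)\le CL\epsilon^{-1/s}$ (van der Vaart and Wellner, 1996, Theorem 2.7.1).
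- **(F2)** For $\alpha>1$, the unit ball of the Besov space $B^\alpha_{1,\infty}$, restricted to a bounded interval, satisfies $H(\epsilon)\le C\epsilon^{-1/\alpha}$ (Birman and Solomjak, 1967; Edmunds and Triebel, 1996, Section 3.3). For integer $\alpha$ this applies to the functions with $\|v\|_\infty+\|v^{(\alpha)}\|_1\le1$ on the interval.
- **(F3)** A uniformly bounded VC-subgraph class on a probability space has $L^1$ covering numbers at most $(C/\epsilon)^C$ for $\epsilon\le1$, where $C$ depends only on the bound and the VC index (van der Vaart and Wellner, 1996, Theorem 2.6.7).
- **(F4)** Carlson's inequality: $\|v\|_1^2\le C\|\widehat v\|_2\|\widehat v\,'\|_2$.

We also need two elementary bounds. Let $v,v_0$ be densities with $\int|x|^pv_0\le C$. Then $\|v-v_0\|_1=2\int(v_0-v)_+\le4L\|v-v_0\|_\infty+CL^{-p}$ for every $L>0$, so
$$\|v-v_0\|_1\le C\|v-v_0\|_\infty^{p/(p+1)}.\tag{1}$$

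Next, let $\epsilon\le1\le N$ and $\|v\|_\infty\le1/2$. Suppose that $\|v^{(l)}\|_\infty\le C\epsilon N^l$ for $l<r$ and $\|v^{(l)}\|_q\le C\epsilon N^l$ for $l\le r$. The chain rule applied to $\log(1+v)$ gives
$$R\big(f(1+v)\big)\le R(f)+C\epsilon N^r.\tag{2}$$

### A.2 A stability inequality

Let $w(x)=(1-|x|)_+$.

**Lemma 5.** *There is $C_0\ge1$, depending only on $r$, with the following property. If $u=e^P-Q$ for polynomials $P,Q$ of degree less than $r$, then $\int|u|w\le C_0\int u\psi w$ for some $1$-Lipschitz $\psi$ with $|\psi|\le1$.*

*Proof.* The family of such $u$ is closed under multiplication by positive constants. If the claim fails, there are therefore $u_l=e^{P_l}-Q_l$ with $\int|u_l|w=1$ and $\int u_l\psi w\to0$ for every Lipschitz $\psi$. After passing to a subsequence, one of two cases holds.

*Case 1: $P_l'$ converges.* The function $S_l=u_l'-P_l'u_l=P_l'Q_l-Q_l'$ is a polynomial of degree at most $2r$. We have $u_l=A_l(u_l(0),S_l)$, where
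$$A_l(c,S)(x)=c\,e^{P_l(x)-P_l(0)}+\int_0^xe^{P_l(x)-P_l(y)}S(y)\,dy .$$
The $A_l$ are linear maps from a fixed finite-dimensional space into $C[-1,1]$. They converge to a map of the same form, which is injective. Hence $(u_l(0),S_l)$ is bounded, and a subsequence of $u_l$ converges uniformly to some $u$. Then $\int|u|w=1$, while $\int u\psi w=0$ for all Lipschitz $\psi$. This is impossible.

*Case 2: $\|P_l'\|\to\infty$ and $P_l'/\|P_l'\|\to S\ne0$.* Let $c_l=\int e^{P_l}w$. We may assume that the probability measures $c_l^{-1}e^{P_l}w\,dx$ converge weakly to some $\mu$. For smooth $\psi$ vanishing near $-1,0,1$,
$$\Big|\int\psi wP_l'e^{P_l}\Big|=\Big|\int(\psi w)'e^{P_l}\Big|\le C_\psi c_l .$$
Dividing by $c_l\|P_l'\|$ gives $\int\psi S\,d\mu=0$. So $\mu$ has finite support.

Put $b_l=c_l+\int|Q_l|w\ge1$. Along a subsequence, $b_l^{-1}u_lw\,dx$ converges weakly to $c\mu-Qw\,dx$, where $c\ge0$, $Q$ is a polynomial and $c+\int|Q|w=1$. The two parts are mutually singular, so the limit is nonzero. This contradicts $\int u_l\psi w\to0$. ∎

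**Lemma 6.** *For all $f\in\mathcal A$, all densities $f_0,f_1$ and all $h>0$,*
$$\|f-f_0\|_1\le C\Big\{\|\chi_h*(f-f_0)\|_1+\|f_1-f_0\|_1+h^r\|f_1^{(r)}\|_1+h^r\|f_1\|_\infty^{1/q}R(f)\Big\},$$
*where $C$ depends only on $r$, $q$ and $\chi$.*

*Proof.* By the triangle inequality we may take $f_0=f_1$. Put $u=f-f_1$, $g=\log f$ and $d=12C_0h\int|x|\chi$. The functions $w_j(x)=w(x/d-j)$, $j\in\mathbb Z$, sum to one. Let $T_j$ be their supports, and set
$$U_j=\int|u|w_j,\quad F_j=\int f_1w_j,\quad\delta_j=d^{r-1}\int_{T_j}|g^{(r)}|,\quad E_j=2d^r\int_{T_j}|f_1^{(r)}| .$$

**Step 1.** We claim that for some $d^{-1}$-Lipschitz $\psi_j$ with $|\psi_j|\le1$,
$$U_j\le2C_0\int u\psi_jw_j+C(\delta_jF_j+E_j).\tag{3}$$

Suppose first that $\delta_j\le1/\{4(1+C_0)\}$. Let $P_j$ and $Q_j$ be the Taylor polynomials of degree $r-1$ of $g$ and $f_1$ at $jd$. On $T_j$ we have $|g-P_j|\le\delta_j$, and hence $|f-e^{P_j}|\le2\delta_jf$. Therefore
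$$e_j:=\int|u-(e^{P_j}-Q_j)|w_j\le2\delta_j(U_j+F_j)+E_j .$$
Lemma 5, rescaled, gives $\psi_j$ with $U_j\le C_0\int u\psi_jw_j+(1+C_0)e_j$. Absorbing the term in $U_j$ on the right yields (3).

For larger $\delta_j$, use $|u|\le u+2f_1$ to get $U_j\le\int uw_j+2F_j$. This gives (3) with $\psi_j=1/(2C_0)$.

**Step 2.** The function $\psi=\sum_j\psi_jw_j$ is bounded by $1$ and is $(3/d)$-Lipschitz. Thus
$$\int u\psi=\int(\chi_h*u)\psi+\int u\,(\psi-\chi_h*\psi)\le\|\chi_h*u\|_1+\frac{\|u\|_1}{4C_0}.$$
Since $\sum F_j=1$ and $F_j\le d\|f_1\|_\infty$, the inequalities of Jensen and Hölder give
$$\sum_jF_j\delta_j\le\Big(\sum_jF_j\delta_j^q\Big)^{1/q}\le Cd^r\|f_1\|_\infty^{1/q}R(f).$$
Also $\sum E_j\le Cd^r\|f_1^{(r)}\|_1$. Sum (3) over $j$ and absorb $\|u\|_1/2$. ∎

### A.3 Proof of Theorem 1

**Lemma 7.** *Under Assumptions 1–3, with probability at least $1-Cn^{-2}$, every $f\in\mathcal A$ satisfies*
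$$D(f)+cn\|m_f-m_0\|_1^2\le Cn^{1-\kappa}\log n .$$
*The constants depend on $f_0$ only through a bound on its $p$th moment.*

*Proof.* Put $\eta=n^{-\min(b,\,s/(s+1))}$ and $L=\eta^{-1/(p+1)}$. Then $L\eta=L^{-p}=n^{-\kappa}$ and $\eta^{-1/s}\le n\eta$. By (F1), the class $\{m_f\}$ contains an $\eta$-net $m_1,m_2,\dots$ on $[-L,L]$ of log-cardinality at most $Cn^{1-\kappa}$. Let
$$\eta'=2(1+\|\phi'\|_\infty)\eta,\qquad G=\{y:|y|\le L,\ m_0(y)\ge\eta'\},$$
so that $P(y_1\notin G)\le Cn^{-\kappa}$.

Suppose that $m_j$ is within $\eta$ of $m_f$ and that $y_i\in G$. Then $m_f(z_i)\le m_j(y_i)+\eta'$, and
$$m_0(z_i)\ge m_0(y_i)-\frac{\eta'}2\ge\frac{m_0(y_i)^2}{m_0(y_i)+\eta'} .$$
Hence $m_f(z_i)/m_0(z_i)\le V_j(y_i)^2$, where $V_j=\{(m_j+\eta')(m_0+\eta')\}^{1/2}/m_0$ on $G$ and $V_j=1$ elsewhere.

Let $d_j=\int_G|m_j-m_0|$. The identity $2\sqrt{xy}=x+y-(\sqrt x-\sqrt y)^2$ and the Cauchy–Schwarz inequality give $EV_j(y_1)\le1-cd_j^2+Cn^{-\kappa}$. By Markov's inequality and a union bound, with probability at least $1-e^{-n^{1-\kappa}}$,
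$$\sum_i\log V_j(y_i)\le-cnd_j^2+Cn^{1-\kappa}\qquad\text{for all }j.$$
Moreover $\|m_f-m_0\|_1=2\int(m_0-m_f)_+\le2d_j+Cn^{-\kappa}$.

It remains to treat the observations outside $G$. With probability at least $1-e^{-n^{1-\kappa}}$ there are at most $Cn^{1-\kappa}$ of them. The argument for (1) gives $P\{m_0(y_1)\le x\}\le Cx^{p/(p+1)}$. So with probability at least $1-Cn^{-2}$, all $m_0(y_i)$ exceed $n^{-3(p+1)/p}$. Assumption 3 and Jensen's inequality give $m_0(z_i)\ge c\,m_0(y_i)^2$. Since $m_f\le\|\phi\|_\infty$, each observation outside $G$ contributes at most $C\log n$ to $D(f)$. ∎

*Proof of Theorem 1.*

**Step 1 (consistency).** Every $f\in M^\tau$ satisfies
$$D(f)\ge\tau R(f)^q-\tau R(f_0)^q-1.\tag{4}$$
By Lemma 7 and the Borel–Cantelli lemma, almost surely for large $n$,
$$R(f)\le C\quad\text{and}\quad\|m_f-m_0\|_1^2\le C\tau/n\qquad\text{for all }\tau\ge n^{1-\kappa}\log n,\ f\in M^\tau.\tag{5}$$

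Take any sequence $f_n$ from the sets in the theorem. By (5), $\widehat f_n\to\widehat f_0$ on $\{\widehat\phi\ne0\}$. This set is dense and contains a neighborhood of zero, so $f_n\to f_0$ weakly. For fixed $h$, Scheffé's lemma then gives $\|\chi_h*(f_n-f_0)\|_1\to0$. Apply Lemma 6 with a smooth, compactly supported $f_1$. Let $n\to\infty$, then $h\to0$, then $f_1\to f_0$ in $L^1$. This shows that $\|f_n-f_0\|_1\to0$.

**Step 2 (existence).** Fix $n$ so large that all these densities are within $1/8$ of $f_0$, and let $f_l\in M^\tau$ be a maximizing sequence. The set $\{|f_l-f_0|\le f_0/2\}$ has $f_0$-probability at least $3/4$. So $\log f_l$ is uniformly bounded on subsets of a fixed compact interval whose Lebesgue measure is bounded below.

Write $\log f_l$ as its Taylor polynomial of degree $r-1$ at zero plus a remainder. By (5), the remainders are uniformly bounded and uniformly Lipschitz on compact sets. By the Remez inequality, the polynomials have bounded coefficients. Hence a subsequence of $\log f_l$ converges locally uniformly to some $g$.

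We have $\int e^g\le1$ and $\|g^{(r)}\|_q\le\liminf R(f_l)$. Also $\phi*f_l\to\phi*e^g$ pointwise, because $\phi$ vanishes at infinity. Therefore $e^g/\int e^g$ is a maximizer.

**Step 3 (the case $p>r$).** The condition on $\phi$ in Assumption 3 was used only for the observations outside $G$. Taylor's formula gives $\log f_0(x)\ge-C(1+|x|)^r$, and the same bound follows for $\log m_0$. By Hölder's inequality and the strong law, those observations almost surely contribute at most
$$C(n^{1-\kappa})^{1-r/p}\Big\{\sum_i(1+|y_i|)^p\Big\}^{r/p}=O\big(n^{1-\kappa(1-r/p)}\big).$$
Steps 1 and 2 now apply with the new exponent. ∎

### A.4 The likelihood for kernels of Laplace type

Assumptions 1–3 and 5 hold throughout this subsection. Define
$$\Gamma(t)=\{n\min(t,t_n^*)^2\}^{1/(2a+1)},\qquad0<t\le\infty .$$
Then $\Gamma(t)/\sqrt t$ is nonincreasing, $\Gamma(\infty)=n^{1/(2\beta+1)}$, and
$$n\rho_n(t)^2=\Gamma(t)^{2\beta+1},\qquad\rho_n(t)\Gamma(t)^r=\min(t,t_n^*).\tag{6}$$
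We will show that the supremum of $D$ over $\{R\le t\}$ has order $\Gamma(t)$, and that it cannot be approached close to $f_0$.

Let $\phi=\sum_{j\ge0}\phi_j$ be a Littlewood–Paley decomposition. By (F4),
$$\|\phi_j^{(l)}\|_1\le C_l2^{j(l-\beta)},\qquad\text{and hence}\qquad\|\phi*u\|_{B^\beta_{1,\infty}}\le C\|u\|_1 .\tag{7}$$
Applying (F4) to the function with Fourier transform $\widehat\chi(h\omega)/\widehat\phi(\omega)$ gives
$$\|\chi_h*u\|_1\le Ch^{-\beta}\|\phi*u\|_1,\qquad0<h\le1.\tag{8}$$

For $j\in\mathbb Z$, let $I_j=[j,j+1)$, $\pi_j(f)=\int_{I_j}m_f$ and $\pi_j=\pi_j(f_0)$. Let $u_{j,f}=m_f/\pi_j(f)$ be the conditional density on $I_j$. The functions $\log m_f$ share the Lipschitz constant of $\log\phi$, so $c\le u_{j,f}\le C$. We say that a class has *type* $(A,\alpha)$ if $H(\epsilon)\le(A/\epsilon)^{1/\alpha}$ for all $\epsilon>0$.

**Lemma 8.** *The class of functions $u_{j,f}$ has type*

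1. *$(C,\beta)$, as $f$ ranges over $\mathcal A$;*
2. *$(C\eta/\pi_j,\beta)$, as $f$ ranges over $\{\|f-f_0\|_1\le\eta\}$, if $\eta\le\pi_j/2$;*
3. *$(Ct,a)$, as $f$ ranges over $\{R\le t\}$, if $t\ge1$.*

*Proof.* In part 2, the functions $m_f=m_0+\phi*(f-f_0)$ on $I_j$ form a class of type $(C\eta,\beta)$, by (7) and (F2). Since $\pi_j(f)\ge\pi_j/2$, normalization multiplies distances by at most $C/\pi_j$.

For parts 1 and 3 we may take $j=0$ and $\epsilon\le1$. Let $I=[-1,2]$ and $\bar f=f1_I/\int_If$. On $I_0$,
$$u_{0,f}=\frac{\int_If}{\pi_0(f)}\ \phi*\bar f+\frac{\phi*(f1_{I^c})}{\pi_0(f)} .$$
By Assumption 5, each derivative of the second term is bounded uniformly in $f$. So (F1) bounds the entropy of these terms by $C\epsilon^{-1/a}$. The scalar in the first term is bounded, because $\phi\ge c$ on $[-2,2]$. It therefore suffices to cover the class $\{\phi*\bar f\}$. Part 1 now follows from (7) and (F2).

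For part 3, put $\delta=\epsilon(t/\epsilon)^{\beta/a}$. If $\delta>1$, then $\epsilon^{-1/\beta}\le(t/\epsilon)^{1/a}$ and part 1 applies. So let $\delta\le1$. On $I$, write $\log\bar f=P+v$, where $P$ is a Taylor polynomial of degree $r-1$. By (F2), the remainders $v$ have a $\delta$-net $\{v_i\}$ of log-cardinality at most $C(t/\delta)^{1/r}$. Let $e_{P,i}$ be the density on $I$ proportional to $e^{P+v_i}$. Then $\|\bar f-e_{P,i}\|_1\le C\delta$ for some $i$. By (7) and (F2), the resulting functions $\phi*(\bar f-e_{P,i})$ have $H(\epsilon)\le C(\delta/\epsilon)^{1/\beta}$.

Now fix $i$. The difference $e_{P,i}-e_{\tilde P,i}$ has the sign of a polynomial of degree less than $r$. So the difference of the two distribution functions changes sign at most $r$ times. Shattering $r+2$ points by subgraphs would produce, from the two alternating patterns, a difference with $r+1$ sign changes. Hence these distribution functions form a VC-subgraph class of index at most $r+2$.

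Integration by parts bounds $\|\phi*(e_{P,i}-e_{\tilde P,i})\|_\infty$ by $\|\phi'\|_\infty$ times the $L^1$ distance between the distribution functions. By (F3), the class $\{\phi*e_{P,i}\}_P$ has $H(\epsilon)\le C\log(2/\epsilon)$. In total,
$$H(2\epsilon)\le C\big\{(t/\delta)^{1/r}+(\delta/\epsilon)^{1/\beta}+\log(2/\epsilon)\big\}\le C(t/\epsilon)^{1/a}.\qquad∎$$

**Lemma 9.** *(a) With probability at least $1-Cn^{-2}$, every $f\in\mathcal A$ satisfies*
$$D(f)+cn\|m_f-m_0\|_1^2\le C\,\Gamma\big(1\vee R(f)\big).$$
*The constants depend on $f_0$ only through a bound on its $p$th moment.*

*(b) For each $\zeta>0$ there is $c_\zeta>0$ such that almost surely, for all large $n$ and all $t\ge1$,*
$$D(f)\le\zeta\,\Gamma(t)\qquad\text{whenever }R(f)\le t\text{ and }\|f-f_0\|_1\le c_\zeta\rho_n(t).$$

*Proof.*

**Step 1 (cell counts).** Fix $\theta$ with $1/(p+1)<\theta<1/(2a+1)$. Hölder's inequality and the moment condition give $\sum_j\pi_j^\theta\le C$. Let $n_j$ be the number of $y_i$ in $I_j$, let $\bar\pi_j=n_j/n$, and put
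$$V_j=n_j\log\frac{n_j}{n\pi_j}-n_j+n\pi_j\ge0,\qquad V=\sum_jV_j=n\,\mathrm{KL}(\bar\pi,\pi).$$

Suppose for the moment that the $n_j$ are independent Poisson variables with means $n\pi_j$. Chernoff's bound gives $P(V_j>x)\le2e^{-x}$, so $Ee^{V_j/2}\le3$. Separating the event $n_j=0$ and using Cauchy–Schwarz,
$$Ee^{V_j/4}\le1+\sqrt{3\min(1,n\pi_j)}\le1+2(n\pi_j)^\theta .$$
The true law is obtained by conditioning on $\sum n_j=n$, an event of probability at least $1/(e\sqrt n)$. Under the true law, therefore, $Ee^{V/4}\le e\sqrt n\,e^{Cn^\theta}$.

If $n_j>e^2n\pi_j$, then $n_j\le V_j$. It follows that with probability at least $1-e^{-n^\theta}$, for all $\mathcal J\subset\mathbb Z$ and all $\vartheta\in[\theta,1]$,
$$V\le Cn^\theta,\qquad\sum_{j\in\mathcal J}n_j^\vartheta\le Cn^\vartheta\sum_{j\in\mathcal J}\pi_j^\theta+Cn^\theta .\tag{9}$$

**Step 2 (binning).** Let $D^\circ$ be the version of $D$ computed from the unbinned data. We claim that with probability at least $1-Cn^{-3}$,
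$$\sup_f|D(f)-D^\circ(f)|\le C\big(n\Delta_n^2+\Delta_n\sqrt n\log n\big)=o\big(n^{1/(2a+1)}\big).\tag{10}$$

Let $\lambda=\log m_f$, and let $T$ be an interval of length at most $3$. Assumption 5 gives $\int_T|\phi''|\le C\inf_T\phi$, and convolution gives the same bound for $m_f$. Thus $|\lambda'|\le C$ and $\int_T|\lambda''|\le C$. Write
$$\lambda(y_i)-\lambda(z_i)=\lambda'(z_i)(y_i-z_i)+r_i,\qquad|r_i|\le\Delta_n\int_{\text{bin of }y_i}|\lambda''| .$$
Let group $j$ consist of the $n_j'$ observations with $z_i\in I_j$. Since $n_j'\le n_{j-1}+n_j+n_{j+1}$, (9) gives $\sum_j\sqrt{n_j'}\le C\sqrt n$.

Given the $z_i$, the variables $y_i-z_i$ are independent and bounded by $\Delta_n$. Their means are $O(\Delta_n^2)$, because $z_i$ is a midpoint and $\log m_0$ is Lipschitz. Order them by $z_i$, breaking ties by index. By Hoeffding's inequality, with probability at least $1-n^{-3}$, every block of $l$ consecutive terms has a sum of absolute value at most $C(l\Delta_n^2+\Delta_n\sqrt{l\log n})$. Summation by parts then bounds the linear terms of group $j$ by $C(n_j'\Delta_n^2+\Delta_n\sqrt{n_j'\log n})$.

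A bin with midpoint in $I_j$ has probability at most $C\Delta_n\pi_j$. For each $i$, apply Bernstein's inequality to the bin of $y_i$, conditionally on $y_i$. With probability at least $1-n^{-3}$, for every $j$, each bin of group $j$ holds at most $C(n\Delta_n\pi_j+\log n)$ observations. The $|r_i|$ in a nonempty group then sum to at most $C\Delta_n(n\Delta_n\pi_j+\log n)$. There are at most $C\sqrt n$ nonempty groups, so summing over $j$ proves (10).

**Step 3 (one cell).** Let $X_1,\dots,X_N$ be independent with density $u_0=u_{j,f_0}$. Let $\mathcal U$ be a class of densities $u_{j,f}$ of type $(A,\alpha)$, with $\alpha\in\{\beta,a\}$. Since these densities are uniformly bounded, $\mathrm{KL}(u_0,u)\ge3c_1\|u-u_0\|_2^2$ for some $c_1>0$. We claim that for a small constant $c$,
$$\Xi=\sup_{u\in\mathcal U}\Big\{\sum_i\log\frac u{u_0}(X_i)+c_1N\|u-u_0\|_2^2\Big\}\quad\text{satisfies}\quad\log Ee^{c\,\Xi}\le C(NA^2)^{1/(2\alpha+1)}.\tag{11}$$

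Choose $\delta$ so that $N\delta^2=(A/\delta)^{1/\alpha}$. Both sides then equal $(NA^2)^{1/(2\alpha+1)}$. Let $Z(u)$ be the centered sum in (11), and let $\mathcal U_\delta\subset\mathcal U$ be a minimal $\delta$-net. Then
$$\Xi\le\max_{u\in\mathcal U_\delta}\{Z(u)-c_1N\|u-u_0\|_2^2\}+\sup_{\|u-u'\|_\infty\le\delta}|Z(u)-Z(u')|+2c_1N\delta^2 .$$

The summands of $Z(u)$ are bounded and have variance at most $C\|u-u_0\|_2^2$. So for small $c$, each variable $Y$ in the maximum has $Ee^{2cY}\le1$. The logarithmic moment generating function of the maximum at $2c$ is therefore at most $\log|\mathcal U_\delta|\le CN\delta^2$.

The process $Z$ is sub-Gaussian for the metric $C\sqrt N\|\cdot\|_\infty$. Dudley's bound shows that the middle term has mean at most $C\sqrt N\int_0^\delta(A/\epsilon)^{1/(2\alpha)}d\epsilon\le CN\delta^2$. Changing one $X_i$ changes this term by at most $C\delta$. By the bounded differences inequality, its logarithmic moment generating function at $2c$ is also at most $CN\delta^2$. Cauchy–Schwarz gives (11).

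**Step 4 (all cells).** We have
$$D^\circ(f)=V-n\,\mathrm{KL}(\bar\pi,\pi(f))+\sum_j\sum_{y_i\in I_j}\log\frac{u_{j,f}}{u_{j,f_0}}(y_i),$$
$$\|m_f-m_0\|_1\le\|\pi(f)-\bar\pi\|_1+\|\bar\pi-\pi\|_1+\sum_j\bar\pi_j\|u_{j,f}-u_{j,f_0}\|_1 .$$

Let $\mathcal S$ be a nonrandom set for which $\{u_{j,f}:f\in\mathcal S\}$ has type $(A_j,\alpha_j)$, and let $\Xi_j$ be the variable (11) for this class. The inequalities of Pinsker and Jensen give
$$D^\circ(f)+cn\|m_f-m_0\|_1^2\le2V+\sum_j\Xi_j\qquad\text{for all }f\in\mathcal S .$$
Given the counts, the $\Xi_j$ are independent. By (9)–(11) and Markov's inequality, with probability at least $1-Cn^{-3}$,
$$\sup_{f\in\mathcal S}\big\{D(f)+cn\|m_f-m_0\|_1^2\big\}\le C\sum_j(n_jA_j^2)^{1/(2\alpha_j+1)}+o\big(n^{1/(2a+1)}\big).\tag{12}$$

**Step 5 (conclusion).** It suffices to treat $t=\infty$ and the powers of two in $[1,t_n^*]$. Rounding $t$ up to one of these $O(\log n)$ values changes $\Gamma$ and $\rho_n$ by a factor of at most $2$.

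For $\mathcal S\subset\{R\le t\}$, use the type $(Ct,a)$ when $t$ is finite and the type $(C,\beta)$ when $t=\infty$. By (9), any set $\mathcal J$ of cells then contributes at most
$$C\,\Gamma(t)\Big\{\sum_{j\in\mathcal J}\pi_j^\theta+o(1)\Big\}$$
to (12). Taking $\mathcal J=\mathbb Z$ proves (a).

For (b), let $\mathcal S=\{R\le t,\ \|f-f_0\|_1\le c_\zeta\rho_n(t)\}$. Fix $L$ so large that the cells with $|j|>L$ contribute at most $\zeta\Gamma(t)/3$ for large $n$. On the remaining cells use part 2 of Lemma 8, which applies when $c_\zeta$ is small. By (6), these cells contribute at most
$$C_L\{nc_\zeta^2\rho_n(t)^2\}^{1/(2\beta+1)}=C_Lc_\zeta^{2/(2\beta+1)}\Gamma(t).$$
This is at most $\zeta\Gamma(t)/3$ for small $c_\zeta$. The Borel–Cantelli lemma completes the proof. ∎

**Lemma 10.** *Let $t_0=1\vee R(f_0)$. There are $c_2>0$ and nonrandom finite sets $\mathcal G_n(t)\subset\{R\le t\}$ such that almost surely, for all large $n$ and all $t\ge2t_0$,*
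$$\max_{f\in\mathcal G_n(t)}D(f)\ge c_2\Gamma(t).$$

*Proof.* The constants in this proof may depend on $f_0$.

**Step 1 (construction).** Fix an integer $\nu>\beta$. Let $\psi$ be the $\nu$th derivative of a nonzero smooth function with compact support in $(0,1)$. For a small constant $c_3$, put
$$N=\lceil\Gamma(t)\rceil,\qquad\epsilon=c_3N^{\beta+1/2}n^{-1/2},\qquad\psi_l(x)=\psi(Nx-l),$$
$$f_\sigma=f_0+\epsilon\sum_{l=0}^{N-1}\sigma_l\psi_l,\qquad\sigma\in\{-1,1\}^N .$$
By (6), $\epsilon\asymp c_3\rho_n(t)$ and $\epsilon N^r\le Cc_3t$. On $[0,1]$, the derivatives of $1/f_0$ of order below $r$ are bounded, and the $r$th has finite $q$-norm. So (2) applies with $v=f_\sigma/f_0-1$. For small $c_3$, each $f_\sigma$ is a density with $|f_\sigma-f_0|\le f_0/2$ and $R(f_\sigma)\le t$.

**Step 2 (scores).** Let $W_l=(\phi*\psi_l)/m_0$, which has mean zero under $m_0$. We claim that
$$\sum_l|W_l|\le CN^{-\beta},\qquad EW_l(y_1)^2\asymp N^{-2\beta-1}.\tag{13}$$

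The $\psi_l$ have disjoint supports. Integrating by parts $\nu$ times, we see that both $\sum_l|\phi_j*\psi_l|$ and $N\|\phi_j*\psi_l\|_1$ are at most $C\min(\|\phi_j\|_1,N^{-\nu}\|\phi_j^{(\nu)}\|_1)$. Summing over $j$ and using (7),
$$\sum_l|\phi*\psi_l|\le CN^{-\beta},\qquad\|\phi*\psi_l\|_1\le CN^{-\beta-1}.$$
On $[-1,2]$ we have $m_0\ge c$. Outside this interval,
$$\sum_l|\phi*\psi_l(y)|\le CN^{-\nu}\int_0^1|\phi^{(\nu)}(y-x)|\,dx\le CN^{-\nu}m_0(y).$$
This proves the first part of (13). It also gives $EW_l^2\le\|W_l\|_\infty\|\phi*\psi_l\|_1\le CN^{-2\beta-1}$. Conversely, Plancherel's identity gives $EW_l^2\ge c\|\phi*\psi_l\|_2^2\ge cN^{-2\beta-1}$.

**Step 3 (choice of signs).** Let $Z_l=\sum_iW_l(y_i)$. Since $N\le n$, (13) gives $EZ_l^4\le C(EZ_l^2)^2$. By Hölder's inequality, $E|Z_l|\ge c\sqrt n\,N^{-\beta-1/2}$.

Changing one observation changes $\sum_l|Z_l|$ by at most $CN^{-\beta}$. By the bounded differences inequality, $\sum_l|Z_l|\ge c\sqrt n\,N^{1/2-\beta}$ with probability at least $1-e^{-cN}$. Take $\sigma_l$ to be the sign of $Z_l$, and use $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. Then
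$$D^\circ(f_\sigma)\ge\epsilon\sum_l|Z_l|-C\epsilon^2nN^{-2\beta}\ge(c\,c_3-Cc_3^2)N .$$
For small $c_3$ this is a positive multiple of $N$. By (10), the same holds for $D(f_\sigma)$.

Apply this to the $O(\log n)$ values $t=2^lt_0\le t_n^*$ with $l\ge1$, taking $\mathcal G_n(t)=\{f_\sigma\}$. Round every other $t$ down to one of these values. Since $N\ge n^{1/(2a+1)}$, the Borel–Cantelli lemma applies. ∎

### A.5 Proof of Theorem 2

**Step 1 (inversion).** We show that with probability at least $1-Cn^{-2}$, for each $t\in[1,t_n^*]$ there is $h>0$ such that
$$h^rt+\|\chi_h*(f-f_0)\|_1\le C\rho_n(t)\qquad\text{whenever }R(f)\le t\text{ and }D(f)\ge-1.\tag{14}$$

Under Assumption 5, Lemma 9(a) gives $\|m_f-m_0\|_1^2\le C\Gamma(t)/n$. Take $h=1/\Gamma(t)$ and use (6) and (8).

Under Assumption 4, Fourier inversion gives
$$\|\chi_h*(f-f_0)\|_\infty\le Ch^{-1}e^{Ch^{-\gamma}}\|m_f-m_0\|_1 .$$
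Fix $\delta>0$ and take $h=C_\delta(\log n)^{-1/\gamma}$ with $C_\delta$ large. By (1),
$$\|m_f-m_0\|_1\le Cn^{-\delta}\quad\Longrightarrow\quad\|\chi_h*(f-f_0)\|_1\le Cn^{-\delta p/(2p+2)}.\tag{15}$$
Lemma 7 supplies the hypothesis with $\delta=\kappa/3$, and (14) follows.

**Step 2 (upper bounds).** By (14) and Lemma 6, every such $f$ satisfies, for any density $f_1$,
$$\|f-f_0\|_1\le C\|f_1-f_0\|_1+C\rho_n(t)\big\{1+t^{-1}\|f_1^{(r)}\|_1+\|f_1\|_\infty^{1/q}\big\}.$$
Taking $f_1=f_0$ and $t=t_0\vee R(f)$ proves (a), the case $t>t_n^*$ being trivial.

For sufficiency in (c), note that a maximizer over $S_n$ has $D\ge0$ once $f_0\in S_n$. Take $t=t_n$ and a smooth, compactly supported $f_1$. Let $n\to\infty$, using the Borel–Cantelli lemma, and then let $f_1\to f_0$.

**Step 3 (lower bounds under Assumption 5).** Let $f_*$ be the density proportional to $(1+x^2)^{-1-p/2}$. Carry out the construction of Lemma 10 around $f_*$. For large $B$ and $t\ge t_1$, all the $f_\sigma$ lie in $\mathcal F_t$.

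Changing one sign moves $f_\sigma$ by $2\epsilon\|\psi\|_1/N$ in $L^1$, and different signs act on disjoint intervals. By (13), the $\chi^2$ divergence between the two marginals is at most $8\epsilon^2EW_l^2\le C/n$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) bounds the minimax risk below by $c\epsilon\asymp\rho_n(t)$. This proves (b).

For necessity in (c), take $f_0=f_*$, and let $S_n$ consist of $f_*$ and the sets $\mathcal G_l(t_l)$ for $n_0\le l\le n$, with $n_0$ large. By Lemma 10 and Lemma 9(b) with $\zeta=c_2/2$, every maximizer is eventually at distance at least $c\rho_n(t_n)$ from $f_*$. This does not tend to zero unless $t_n=o(t_n^*)$.

**Step 4 (lower bounds under Assumption 4).** For $N\ge2$, let $g_N(x)=\chi(x)\cos(Nx)$. Then $\int g_N=0$ and $\|g_N\|_1\ge\int\chi\cos^2(Nx)=1/2$. The ratio $\chi/f_*$ is a Schwartz function. By (2), for $\epsilon$ below a small constant, $f_*+\epsilon g_N$ is a density with
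$$R(f_*+\epsilon g_N)+\|(f_*+\epsilon g_N)^{(r)}\|_1\le C+C\epsilon N^r .$$
The transform $\widehat g_N$ vanishes on $|\omega|<N-1$, so $\|\phi*g_N\|_\infty\le Ce^{-c(N-1)^\gamma}$. Take $N_n=C_1(\log n)^{1/\gamma}$ with $C_1$ large. Then (1) gives $\|\phi*g_{N_n}\|_1\le n^{-3}$ for large $n$.

With $\epsilon=c\rho_n(t)$, both $f_*$ and $f_*+\epsilon g_{N_n}$ lie in $\mathcal F_t$. They are at least $\epsilon/2$ apart, while the laws of the two samples are within $n^{-2}$ in total variation. Le Cam's two-point argument proves (b).

For necessity in (c), suppose that $t_n\ge ct_n^*$ for all $n$ in an infinite set $\mathcal N$. For a small fixed $\epsilon$, put
$$f_n^\pm=f_*+\epsilon g_{N_n}\pm n^{-2/3}g_2 .$$
For $n\in\mathcal N$ beyond some $n_0$, these are densities with $R(f_n^\pm)\le t_n$ and $\|f_n^\pm-f_*\|_1\ge\epsilon/4$. Take $f_0=f_*$ and
$$S_n=\{f_*\}\cup\{f_l^\pm:\ l\in\mathcal N,\ n_0\le l\le n\}.$$

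The function $W=(\phi*g_2)/m_0$ is bounded, with mean zero and positive variance. The function $(\phi*g_{N_n})/m_0$ is uniformly bounded, and its mean absolute value is at most $n^{-3}$. For unbinned data, therefore,
$$\max_\pm D(f_n^\pm)\ge n^{-2/3}\Big|\sum_iW(y_i)\Big|-O_P(n^{-1/3}).$$
By the central limit theorem, this is positive with probability tending to one. On that event, for $n\in\mathcal N$, every maximizer over $S_n$ is at distance at least $\epsilon/4$ from $f_*$. ∎

### A.6 Proof of Theorem 3

By Lemma 10, almost surely for large $n$, every $f\in M_t$ with $t\ge2(1\vee R(f_0))$ satisfies
$$D(f)\ge c_2\Gamma(t)-1>c_2\Gamma(t)/2 .$$
Lemma 9(b) with $\zeta=c_2/2$ then forces $\|f-f_0\|_1>c_\zeta\rho_n(t)$. ∎

### A.7 Proof of Theorem 4

Part (a) follows from (5), from (15) with $\delta=\varepsilon/2$, and from Lemma 6 with $f_1=f_0$. For part (b), let $T$ be the unique solution of $\tau T^q=\Gamma(T)$, and let $f\in M^\tau$.

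**Step 1 (roughness of the solution).** By (4) and Lemma 9(a),
$$\tau R(f)^q+cn\|m_f-m_0\|_1^2\le\tau t_0^q+C\,\Gamma\big(1\vee R(f)\big).\tag{16}$$
If $R(f)\ge\max(2t_0,T)$, this gives $\tau R(f)^q\le C\tau T^q\{R(f)/T\}^{1/2}$. Hence in all cases $R(f)\le C\max(t_0,T)$.

**Step 2 (small penalties).** Let $\tau\le c_0n^{1/(2a+1)}$ with $c_0\le1$, so that $T^q\ge1/c_0$. Fix $\delta\in(0,1)$ with $c_2\sqrt\delta>\delta^q$, and take $c_0$ so small that $\delta T\ge2t_0$. Comparing $f$ with the best element of $\mathcal G_n(\delta T)$ gives
$$D(f)\ge c_2\Gamma(\delta T)-\tau(\delta T)^q-1\ge(c_2\sqrt\delta-\delta^q)\Gamma(T)-1 .$$
By Lemma 9(a), $\Gamma(1\vee R(f))\ge c\,\Gamma(T)$. That is,
$$\min\big(1\vee R(f),\,t_n^*\big)\ge c\min(T,t_n^*),$$
where $c$ does not depend on $c_0$. For small $c_0$ and large $n$, this forces $R(f)\ge2t_0$. Together with Step 1, it gives $\rho_n(R(f))\asymp\rho_n(T)$.

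By the definition of $M^\tau$, we have $f\in M_{R(f)}$. Theorems 2(a) and 3 therefore give $\|f-f_0\|_1\asymp\rho_n(T)$. Finally, $T\ge t_n^*$ exactly when $\tau\le\tau_n^*$. Otherwise $\tau_n^*/\tau=(T/t_n^*)^{q-2/(2a+1)}$. This yields the stated expression for $\rho_n(T)$.

**Step 3 (large penalties).** If $c_0n^{1/(2a+1)}\le\tau\le n$, then $T\le C$. By Step 1 and (16), $R(f)\le C$ and $\|m_f-m_0\|_1^2\le C\tau/n$. Apply (8) and Lemma 6 with $f_1=f_0$ and $h=(\tau/n)^{1/(2a)}$. This gives $\|f-f_0\|_1\le C(\tau/n)^{r/(2a)}$. ∎
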